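\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\cube}{cube}
\DeclareMathOperator{\exc}{exc}

\title{The Approximation Threshold of\\ Low Rank Subspace Recovery Models Is $e/(e-1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many models for robust subspace recovery reduce to one problem: minimize the rank of a matrix plus a penalty on its difference from the data. We determine how well this problem can be solved on arbitrary data when the penalty is a sum of column-wise losses. For every loss that is nondecreasing and concave in the squared residual, a reweighted SVD iteration comes within a factor $e/(e-1)+\eps$ of the global optimum. For every such loss that is bounded and continuous, including the truncated quadratic and Tukey's loss, we prove that no factor below $e/(e-1)$ is attainable unless $\mathrm{P}=\mathrm{NP}$. This lower bound uses the recent Unique Games Theorem. We also show that only two of these losses allow exact solution in polynomial time, the squared Frobenius norm and the $\ell_{2,0}$ norm. In particular, the nuclear norm relaxation of Robust Low Rank Representation is harder than the model it relaxes. The constant comes from a sharp effect of noise. A subspace of relative dimension $\delta$ can be detected in exact data once it holds more than a fraction $\delta$ of the points. Under arbitrarily small noise, the threshold becomes $\delta\log(e/\delta)$.
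\end{abstract}

\section{Introduction}
Data that lie near a low dimensional subspace can be cleaned by Principal Component Analysis (PCA), provided that none of the samples is grossly wrong. Robust PCA (R-PCA) removes this proviso. It splits the data into a low rank part and an error, and charges for the rank and for the error \citep{Candes,XuCS}. Models for several subspaces, such as Low Rank Representation (LRR) and its robust and latent variants \citep{LiuLRR,Wei,Favaro,LiuYan,ZhangLat}, charge instead for a matrix by which the data represent themselves.

\citet{Zhang} proved that the robust variants of LRR are equivalent to R-PCA with the true rank function, even after their own rank terms have been relaxed to nuclear norms. The equivalence holds for every data matrix and every penalty on the error. It makes R-PCA the problem to solve, but it does not solve it. For that step they rely on a convex surrogate, whose guarantees need incoherent data of sufficiently low rank, and they point out that direct methods for the non-convex models have no global analysis. This leaves a basic question. \emph{How well can the central problem be solved when nothing is assumed about the data, and how does the answer depend on the penalty?}

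\subsection{Our Contributions}
We answer this question for column-wise penalties, which model corrupted samples.
\begin{itemize}
\item We give one deterministic algorithm with approximation ratio $e/(e-1)+\eps$, where $e/(e-1)\approx1.582$, for all losses that are nondecreasing and concave in the squared residual. It also certifies a lower bound on the optimum.
\item We prove that $e/(e-1)$ is the exact threshold for each bounded continuous loss in this class. The proof hides a single subspace in many hard instances of widely different magnitudes. It also locates the threshold $\delta\log(e/\delta)$ for detecting a subspace in noisy data.
\item We classify the losses for which the problem is tractable. Dense noise alone (the squared Frobenius norm) and outliers alone (the $\ell_{2,0}$ norm) are easy. Every other loss in the class, including the $\ell_{2,1}$ norm, is NP-hard to approximate within some constant factor.
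\end{itemize}
To our knowledge, neither a constant ratio for a bounded continuous loss nor a constant factor hardness result was known for this problem. All three results carry over to the LRR-type models.

Section~\ref{sec:related} describes the models and earlier work. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:applications} gives certificates of quality and a better ratio for the $\ell_{2,1}$ norm.

\section{Related Work}\label{sec:related}

\subsection{Notations and Naming Conventions}
The data matrix $X\in\R^{m\times n}$ has columns $x_1,\dots,x_n$, and $X_J$ consists of the columns indexed by $J$. For a subspace $V$, the orthogonal projection is $P_V$ and the Euclidean distance is $d(x,V)$. We write $M^\dag$ for the pseudo-inverse, $\|M\|_*$ for the nuclear norm and $a_+=\max\{a,0\}$. Logarithms are natural and $\infty\cdot0=0$.

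A \emph{loss} is a nondecreasing concave function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$, not identically zero. It is continuous except for a possible jump at $0$, so it is lower semicontinuous. It defines the penalty $f(E)=\sum_j\psi(\|E_{:j}\|^2)$, where $E_{:j}$ is the $j$th column of $E$. A loss is \emph{saturating} if it is bounded and continuous. Table~\ref{tab:losses} lists examples.

\begin{table}[h]
\caption{Common losses, as functions of the squared residual $u$.}\label{tab:losses}
\begin{center}
\begin{tabular}{ll|ll}
\hline
Not saturating & $\psi(u)$ & Saturating & $\psi(u)$\\
\hline
Squared Frobenius & $u$ & Truncated quadratic & $\min\{u,1\}$\\
$\ell_{2,0}$ & $\mathbf 1[u>0]$ & Capped $\ell_{2,1}$ & $\min\{\sqrt u,1\}$\\
$\ell_{2,p}$, $0<p<2$ & $u^{p/2}$ & Tukey & $1-(1-u)_+^3$\\
Huber & $u-(\sqrt u-1)_+^2$ & Welsch & $1-e^{-u}$\\
Cauchy & $\log(1+u)$ & Geman--McClure & $u/(1+u)$\\
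\hline
\end{tabular}
\end{center}
\end{table}

Following \citet{Zhang}, a model is \emph{original} if it uses the rank and \emph{relaxed} if it uses the nuclear norm.

\subsection{Robust Principal Component Analysis}
The original R-PCA, with parameter $\lambda>0$, is
\begin{equation}\label{eq:rpca}
\min_{A,E}\ \rank(A)+\lambda f(E),\quad\text{s.t.}\quad X=A+E.
\end{equation}
If the columns of $A$ are confined to $V$, the best choice is $A=P_VX$. So \eqref{eq:rpca} amounts to minimizing
\begin{equation}\label{eq:phi}
\Phi(V)=\dim V+\lambda\sum_{j=1}^n\psi\big(d(x_j,V)^2\big)
\end{equation}
over subspaces. We call the minimum $\OPT$. The truncated quadratic gives the standard model with both dense noise $N$ and outliers $S$:
\[
\min_{A,N,S}\ \rank(A)+\lambda\|N\|_F^2+\lambda\|S\|_{\ell_{2,0}},\quad\text{s.t.}\quad X=A+N+S.
\]
\citet{XuCS} analyzed a convex surrogate with the $\ell_{2,1}$ norm under incoherence.

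\subsection{Low Rank Representation and Its Robust Versions}
Let $\varrho$ be the rank or the nuclear norm. LRR \citep{LiuLRR}, Robust LRR (R-LRR) \citep{Wei,Favaro} and Robust Latent LRR (R-LatLRR) \citep{ZhangLat} are, in this order,
\begin{align*}
&\min_{Z,E}\ \varrho(Z)+\lambda f(E),&&\text{s.t.}\quad X=XZ+E,\\
&\min_{Z,E}\ \varrho(Z)+\lambda f(E),&&\text{s.t.}\quad X-E=(X-E)Z,\\
&\min_{Z,L,E}\ \varrho(Z)+\varrho(L)+\lambda f(E),&&\text{s.t.}\quad X-E=(X-E)Z+L(X-E).
\end{align*}
\citet{Zhang} expressed the minimizers of the last two through those of \eqref{eq:rpca}. The link is the Shape Interaction Matrix $A^\dag A$ of \citet{Costeira}.

\subsection{Worst-Case Results for Subspace Recovery}
Earlier worst-case results mostly fix the rank $k$ and the number $z$ of outliers. The closest algorithm is that of \citet{Bhaskara}. For constant accuracy it returns a subspace of dimension $O(k\log(2n/z))$ and discards $O(z)$ columns. Trying all pairs $(k,z)$ gives a ratio $O(\log n)$ for \eqref{eq:phi} with the truncated quadratic. \citet{Steinhardt} and \citet{Deshpande} obtain other guarantees under assumptions on the data. \citet{Simonov} give an exact algorithm with running time $n^{O(m^2)}$ and a conditional lower bound. For prescribed rank and the $\ell_{2,p}$ loss with $1\le p<2$, \citet{Clarkson} prove that a factor $1+1/\mathrm{poly}(m)$ is NP-hard.

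The closest lower bound is that of \citet{Hardt}. They recover a subspace of relative dimension $\delta$ from exact data in general position when it holds more than a fraction $\delta$ of the points. Tyler's estimator has the same threshold; see \citet{LermanZhang}. Below it, Hardt and Moitra prove hardness from Small Set Expansion. Their reduction gives no hardness for \eqref{eq:phi}, since it concerns exact incidences, and \eqref{eq:phi} with the $\ell_{2,0}$ norm is easy (Section~\ref{sec:dichotomy}).

\section{Main Results -- Approximability of Low Rank Models}\label{sec:main}
The algorithm accesses the loss through $\psi$ and the weight function
\begin{equation}\label{eq:w}
w(y)=\sup_{u>0}\frac{(\lambda\psi(u)-y)_+}{u}\in[0,\infty],\qquad y\ge0.
\end{equation}
For example, $w(y)=(\lambda-y)_+$ for the truncated quadratic and $w(y)=\lambda^2/(4y)$ for the $\ell_{2,1}$ norm. In the hardness results, $\psi$ is fixed and the input consists of rational $X$ and $\lambda$.

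\begin{theorem}[Approximation for every loss]\label{thm:alg}
For every loss, every $X$ and $\lambda$, and every $\eps>0$, Algorithm~\ref{alg} with $T=\lceil n/\eps\rceil$ and $\eta=1/T$ returns a subspace $V$ with
\[
\Phi(V)\le(1+\eps)\,\frac{e}{e-1}\,\OPT.
\]
It is deterministic and computes at most two SVDs in each of its $T$ iterations.
\end{theorem}

\begin{theorem}[Optimality of the ratio]\label{thm:hard}
For every saturating loss and every $\eps>0$, it is NP-hard to approximate $\OPT$ within a factor $e/(e-1)-\eps$.
\end{theorem}

\begin{theorem}[The two tractable losses]\label{thm:dich}
If $\psi$ is a multiple of $u$, one SVD solves \eqref{eq:rpca}. If $\psi$ is a multiple of $\mathbf 1[u>0]$, then \eqref{eq:rpca} is solvable in polynomial time. For every other loss there is $\eps_\psi>0$ such that approximating $\OPT$ within a factor $1+\eps_\psi$ is NP-hard.
\end{theorem}

Theorem~\ref{thm:hard} is one point on a curve. Call $X$ \emph{$(\delta,\alpha)$-planted} if some subspace of dimension at most $\delta m$ is within distance $1$ of at least $\alpha n$ columns. The \emph{excess} of a subspace at radius $K$ is
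\[
\exc_K(V)=\frac{|\{j:d(x_j,V)\le K\}|}{n}-\frac{\dim V}{m}.
\]
The planted subspace has excess at least $\alpha-\delta$ at radius $1$. We ask only for some subspace whose excess is a positive constant, at a radius that may be far above the noise level.

\begin{theorem}[Detection threshold under noise]\label{thm:threshold}
Fix $0<\delta<\alpha<1$.
\begin{enumerate}
\item[(a)] If $\alpha>\delta\log(e/\delta)$, there are $K,\gamma>0$, depending only on $\delta$ and $\alpha$, such that $O(n)$ iterations of Algorithm~\ref{alg} find $V$ with $\exc_K(V)\ge\gamma$ in every $(\delta,\alpha)$-planted matrix.
\item[(b)] If $\alpha<\delta\log(e/\delta)$, then for all $K\ge1$ and $0<\gamma<\alpha-\delta$ it is NP-hard to distinguish $(\delta,\alpha)$-planted matrices from matrices in which $\exc_K(V)\le\gamma$ for every subspace $V$.
\end{enumerate}
\end{theorem}

For comparison, suppose that the $\alpha n$ columns lie exactly in the subspace. Solving the $\ell_{2,0}$ problem with $\lambda=m/n$ then finds excess $\alpha-\delta$ at radius $0$, for every $\alpha>\delta$.

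\begin{corollary}\label{cor:models}
Theorems~\ref{thm:alg}--\ref{thm:dich} also hold for the original LRR, the original and relaxed R-LRR, and the original and relaxed R-LatLRR.
\end{corollary}

\begin{remark}
R-LRR is usually relaxed from the rank and the $\ell_{2,0}$ norm to the nuclear norm and the $\ell_{2,1}$ norm. By Corollary~\ref{cor:models}, the first model is solvable in polynomial time and the second is NP-hard.
\end{remark}

\begin{remark}
Theorems~\ref{thm:hard} and \ref{thm:threshold}(b) are reductions from Unique Games, whose NP-hardness was conjectured by \citet{Khot} and is proved in a recent preprint \citep{OpenAI}. Without that preprint, these two statements are conditional on Khot's conjecture. Theorems~\ref{thm:alg}, \ref{thm:dich} and \ref{thm:threshold}(a) do not use it.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{The Approximation Algorithm}
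We start from the half-quadratic form of a robust loss \citep[see][]{Black}. The function $w$ in \eqref{eq:w} is nonincreasing, and
\begin{equation}\label{eq:half}
\lambda\psi(u)=\min_{y\ge0}\ \big(y+w(y)u\big)\qquad(u\ge0).
\end{equation}
Indeed, ``$\le$'' follows from \eqref{eq:w}. For $u=0$, equality holds at $y=0$. For $u>0$, it holds at the intercept $y$ of a supporting line of $\lambda\psi$ at $u$, because $w(y)$ is at most the slope of that line.

For fixed weights the problem has a closed-form solution, and we divide its cost among the columns. Given $w_1,\dots,w_n\in[0,\infty]$, let $H=\{j:w_j=\infty\}$ and $W=\Span\{x_j:j\in H\}$. Let $Y$ have the columns $\sqrt{w_j}\,(I-P_W)x_j$ for $j\notin H$, with skinny SVD $Y=\sum_i\sigma_iu_iv_i^T$. Define a subspace and \emph{shares} by
\begin{equation}\label{eq:shares}
V=W+\Span\{u_i:\sigma_i>1\},\qquad
\ell_j=\begin{cases}(X_H^\dag X_H)_{jj},&j\in H,\\[2pt] \sum_i\min\{\sigma_i^2,1\}\,v_i(j)^2,&j\notin H.\end{cases}
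\end{equation}
The shares are the diagonal of a softened Shape Interaction Matrix, and they resemble ridge leverage scores \citep{Alaoui}. The next lemma says that no set of columns is charged more than it would pay alone.

\begin{lemma}\label{lem:shares}
We have $0\le\ell_j\le1$ and $\sum_j\ell_j=\dim V+\sum_jw_jd(x_j,V)^2$. For every subspace $U$ and every index set $J$,
\[
\sum_{j\in J}\ell_j\le\dim U+\sum_{j\in J}w_jd(x_j,U)^2 .
\]
\end{lemma}
\begin{proof}
The matrix $X_H^\dag X_H$ is a projection of rank $\dim W$. The matrix $M=\sum_i\min\{\sigma_i^2,1\}v_iv_i^T$ satisfies $0\preceq M\preceq I$ and $M\preceq Y^TY$. Since $\sum_jw_jd(x_j,V)^2=\sum_{\sigma_i\le1}\sigma_i^2$, the first two claims follow.

For the last claim we may assume $x_j\in U$ for all $j\in J\cap H$, as the right side is otherwise infinite. The principal submatrix of $X_H^\dag X_H$ on $J\cap H$ is $X_{J\cap H}^T(X_HX_H^T)^\dag X_{J\cap H}$. Its eigenvalues lie in $[0,1]$ and its rank is at most $\dim(U\cap W)$. Hence $\sum_{j\in J\cap H}\ell_j\le\dim(U\cap W)$.

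Let $J'=J\setminus H$ and $U'=(I-P_W)U$. Among the vectors $c$ supported on $J'$, those with $P_{U'}Yc=0$ form a subspace of codimension at most $\dim U'$. On this subspace, $c^TMc\le\|Yc\|^2=\|(I-P_{U'})Yc\|^2$. Taking the trace in an orthonormal basis adapted to it gives
\[
\sum_{j\in J'}\ell_j\le\dim U'+\|(I-P_{U'})Y_{J'}\|_F^2\le\dim U'+\sum_{j\in J'}w_jd(x_j,U)^2 .
\]
Finally, $\dim(U\cap W)+\dim U'=\dim U$.
\end{proof}

In the algorithm, each column accumulates its shares, and its weight falls as the total grows.

\begin{algorithm}[h]
\caption{Reweighting by Accumulated Shares}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $X$, $\psi$, $\lambda$, a step $\eta\in(0,1]$ and a number of iterations $T$.
\STATE {\bfseries 1.} Set $y_j^0=0$ for all $j$.
\STATE {\bfseries 2.} For $t=0,\dots,T-1$, compute $V_t$ and $\ell^t$ by \eqref{eq:shares} with weights $w_j=w(y_j^t)$, and set $y^{t+1}=y^t+\eta\,\ell^t$.
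\STATE {\bfseries Output:} The subspace with the smallest $\Phi$ among $\{0\},V_0,\dots,V_{T-1}$.
\end{algorithmic}
\end{algorithm}

Removing or downweighting points by a spectral score is a known idea \citep{XuCM,Steinhardt}. So is letting a client's payment grow until it reaches a penalty \citep{Charikar}. The constant $e/(e-1)$ arises below as it does in the ski rental problem \citep{Karlin}.

\begin{lemma}\label{lem:master}
Let $V$ be the output of Algorithm~\ref{alg}. For every subspace $U$ and all $y_1^*,\dots,y_n^*\ge0$,
\[
(1-e^{-\eta T})\,\Phi(V)\ \le\ \sum_jy_j^T\ \le\ n\eta+\sum_jy_j^*+\eta T\Big(\dim U+\sum_jw(y_j^*)\,d(x_j,U)^2\Big).
\]
\end{lemma}
\begin{proof}
Put $G_t=\sum_jy_j^t$. By \eqref{eq:half} and Lemma~\ref{lem:shares},
\[
\Phi(V)\le\Phi(V_t)\le G_t+\sum_j\ell_j^t=G_t+(G_{t+1}-G_t)/\eta .
\]
Thus $G_{t+1}\ge(1-\eta)G_t+\eta\Phi(V)$, and so $G_T\ge(1-(1-\eta)^T)\Phi(V)$. This gives the left inequality.

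Let $J_t=\{j:y_j^t\ge y_j^*\}$. Each step raises $y_j$ by an amount in $[0,\eta]$. So the steps with $j\notin J_t$ contribute at most $y_j^*+\eta$ to $y_j^T$, and
\[
G_T\le n\eta+\sum_jy_j^*+\eta\sum_{t<T}\sum_{j\in J_t}\ell_j^t .
\]
Apply Lemma~\ref{lem:shares} to each $J_t$, noting that $w(y_j^t)\le w(y_j^*)$ for $j\in J_t$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:alg})}
Let $U$ be optimal and let $y_j^*$ attain \eqref{eq:half} at $u=d(x_j,U)^2$. As $\eta T=1$, Lemma~\ref{lem:master} gives
\begin{equation}\label{eq:cert}
(1-1/e)\,\Phi(V)\le\sum_jy_j^T\le\OPT+\eps .
\end{equation}
This proves the theorem if $\OPT\ge1$. Otherwise $U=\{0\}$, which is among the candidates.
\end{proof}

\begin{remark}
We count SVDs as exact operations. The proof never compares two trajectories, so rounding errors do not compound. Suppose the shares are computed within $\eps/n$ and clipped to $[0,1]$, and $V_t$ attains the weighted cost within $\eps$. Then \eqref{eq:cert} changes by $O(\eps)$. For bounded, efficiently computable weights, as for the truncated quadratic, the algorithm therefore runs in polynomial time in the bit model.
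\end{remark}

\begin{proof}\textbf{(Theorem~\ref{thm:threshold}(a))}
For $K\ge1$ take $\psi(u)=\min\{u/K^2,1\}$ and $\lambda=m/n$, so that $w(y)=(\lambda-y)_+/K^2$. Let $\tau=\log(1/\delta)$, $T=\lceil\tau K^2n\rceil$ and $\eta=\tau/T$. Apply Lemma~\ref{lem:master} to the planted subspace, with $y_j^*=0$ for the columns within distance $1$ and $y_j^*=\lambda$ for the others. Since $\Phi(V)/m\ge1-\exc_K(V)$, we obtain
\[
(1-\delta)\big(1-\exc_K(V)\big)\le1-\alpha+\tau\delta+(1+\tau)/K^2 .
\]
That is, $(1-\delta)\exc_K(V)\ge\alpha-\delta\log(e/\delta)-(1+\tau)/K^2$, which is positive for large $K$.
\end{proof}

\subsection{The Matching Lower Bound}
The hard matrix has levels of widely different magnitudes. Their spans have relative dimensions $d$ running from $\delta$ to $1$. The planted subspace fits a fraction $\delta/d$ of the level of dimension $d$, which is just its proportional share of that level. Because the fit need only hold up to the noise, one subspace can serve all levels at once. In total it fits a fraction
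\[
\delta+\int_\delta^1\frac{\delta}{x}\,dx=\delta\log(e/\delta)
\]
of the columns. We first give the combinatorial test used within a level, then the geometry that joins the levels.

\subsubsection{A Subcube Test}
A \emph{unique game} consists of a bipartite multigraph with sides $\mathcal A,\mathcal B$ and, for each edge $(u,v)\in\mathcal A\times\mathcal B$, a permutation $\pi$ of $[R]=\{1,\dots,R\}$. A labeling $\Lambda:\mathcal A\cup\mathcal B\to[R]$ satisfies the edge if $\pi(\Lambda(v))=\Lambda(u)$. The \emph{value} is the largest fraction of edges satisfied by a labeling. We use two known results.

\begin{proposition}[\citealp{OpenAI}]\label{prop:ug}
For every $\zeta\in(0,1/2)$ there is $R$ such that it is NP-hard to distinguish unique games of value at least $1-\zeta$ from those of value at most $\zeta$.
\end{proposition}
By a standard reduction, we may assume that all vertices of $\mathcal B$ have the same degree \citep[Section~3]{KhotRegev}.

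For a function $F$ on a product space, call coordinate $i$ \emph{pivotal} at a point if $F$ is not constant as that coordinate varies.

\begin{proposition}[{\citealp{Friedgut}; \citealp[Section~10.3]{ODonnell}}]\label{prop:junta}
Let $F$ be a $\{0,1\}$-valued function of i.i.d.\ variables, each of whose finitely many outcomes has probability at least $p_0>0$. Suppose that the expected number of pivotal coordinates is at most $I_0$. For every $\eps'>0$, $F$ agrees with probability at least $1-\eps'$ with a $\{0,1\}$-valued function of at most $b$ coordinates, where $b$ depends only on $p_0$, $I_0$ and $\eps'$.
\end{proposition}

Fix a finite alphabet $\Sigma$, a number $\eps\in(0,1/2)$ and an integer $t$ with $(1-\eps)^t\le\eps$. For a pattern $\omega\in(\Sigma\cup\{*\})^R$, let $\cube(\omega)\subseteq\Sigma^R$ consist of all ways to fill in its stars. Write $(\omega\circ\pi)_i=\omega_{\pi(i)}$, and let $\rho(S)$ be the density of $S\subseteq\Sigma^R$.

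A random \emph{test} is drawn as follows. Let $u\in\mathcal A$ be the endpoint of a uniform edge. Draw $t$ independent uniform edges $(u,v_l)$ at $u$, with permutations $\pi_l$. Each $v_l$ is then uniform on $\mathcal B$. Draw the entries of $\omega$ independently, each being $*$ with probability $\eps$ and otherwise uniform on $\Sigma$. A family $(S_v)_{v\in\mathcal B}$ of subsets of $\Sigma^R$ \emph{passes} if $\cube(\omega\circ\pi_l)\subseteq S_{v_l}$ for all $l$.

This is the test of \citet{Bansal}, used over larger alphabets by \citet{Svensson}. We prove the form we need by the method of \citet{Dinur}.

\begin{lemma}\label{lem:test}
There is $\zeta_0>0$, depending only on $|\Sigma|$, $\eps$ and $t$, such that in a game of value at most $\zeta_0$ every family passes with probability at most $\Pr_v[\rho(S_v)>1-\eps]+3\eps$.
\end{lemma}
\begin{proof}
Draw independent uniform pairs $(z_i,r_i)\in\Sigma\times[0,1]$. Let $\omega^p_i=*$ if $r_i<p$ and $\omega_i^p=z_i$ otherwise, so that the test uses $\omega^\eps$. Put $F_v(\omega)=\mathbf 1[\cube(\omega)\subseteq S_v]$. Then $F_v(\omega^p)$ is nonincreasing in $p$, and $\phi_v(p)=\Ex F_v(\omega^p)$ is a polynomial with $\phi_v(0)=\rho(S_v)$. Its derivative is
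\[
\phi_v'(p)=\sum_i\Ex\Big[F_v(\omega^p|_{i\gets*})-\frac1{|\Sigma|}\sum_{a\in\Sigma}F_v(\omega^p|_{i\gets a})\Big].
\]
Since $F_v(\omega|_{i\gets*})=\min_aF_v(\omega|_{i\gets a})$, the bracket is at most $-1/|\Sigma|$ when $i$ is pivotal, and is $0$ otherwise. By the mean value theorem, $|\phi'_v(p_v)|\le2/\eps$ for some $p_v\in[\eps/2,\eps]$. At $p_v$, the expected number of pivotal coordinates is thus at most $2|\Sigma|/\eps$.

Proposition~\ref{prop:junta} gives a $\{0,1\}$-valued $F'_v$ that differs from $F_v$ at $\omega^{p_v}$ with probability at most $\eps/(2t)$. It depends on a set $J_v$ of at most $b=b(|\Sigma|,\eps,t)$ coordinates.

Fix the $t$ edges. If the sets $\pi_l(J_{v_l})$ are pairwise disjoint, the variables $F'_{v_l}(\omega^{p_{v_l}}\circ\pi_l)$ are independent. By monotonicity in $p$, the family then passes with probability at most
\[
\prod_l\Ex F'_{v_l}(\omega^{p_{v_l}})+\eps/2\ \le\ \prod_l\rho(S_{v_l})+\eps .
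\]
Given $u$, the $v_l$ are i.i.d. So Jensen's inequality gives
\[
\Ex\prod_l\rho(S_{v_l})\le\Ex_v\,\rho(S_v)^t\le\Pr_v[\rho(S_v)>1-\eps]+\eps .
\]

It remains to bound the probability $\chi$ that $\pi_1(J_{v_1})$ meets $\pi_2(J_{v_2})$. Label each $v$ by a random element of $J_v$. Label each $u$ by choosing a random edge $(u,v')$, with permutation $\pi'$, and a random element of $\pi'(J_{v'})$. Use arbitrary labels where a set is empty. In expectation, this satisfies at least a fraction $\chi/b^2$ of the edges. Hence $\chi\le b^2\zeta_0$, and disjointness fails with probability at most $t^2b^2\zeta_0$. Choose $\zeta_0$ to make this at most $\eps$.
\end{proof}

\subsubsection{Subspaces That Fit Many Scales}
Fix integers $q\ge2$ and $L\ge1$, and put $\theta=1-1/q$ and $\Omega=\mathbb Z_q^R$. Split $\Omega$ into the \emph{orbits} $\{x+c\mathbf 1:c\in\mathbb Z_q\}$. In $\R^\Omega$ define
\[
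W=\{\text{vectors with sum $0$ on every orbit}\},\qquad H_i=\Span\{e_x:x_i\ne0\}\quad(i\in[R]).
\]
All these subspaces have dimension $\theta|\Omega|$. Given scales $1/(Lq)\ge\xi_1\ge\dots\ge\xi_L>0$, let $C_s=P_W+\xi_s(I-P_W)$. On $(\R^\Omega)^{\otimes L}=\R^D$, where $D=|\Omega|^L$, define
\[
B_s=C_1\otimes\dots\otimes C_s\otimes I\otimes\dots\otimes I\quad(0\le s\le L),\qquad U_i=B_L\big(H_i^{\otimes L}\big).
\]
The singular values of $B_s$ lie in $[\beta_s,1]$, where $\beta_s=\xi_1\cdots\xi_s$ and $\beta_0=1$. Hence $\dim U_i=\theta^LD$.

\begin{lemma}\label{lem:geometry}
If $g\in H_i^{\otimes s}\otimes W^{\otimes(L-s)}$, then $d(B_sg,U_i)\le2Lq\,\xi_{s+1}\|g\|$, where $\xi_{L+1}=0$.
\end{lemma}
\begin{proof}
Every orbit has exactly one point $x$ with $x_i=0$. Let $N_i$ be the linear map that copies the entry at this point to its whole orbit. Then $\|N_i\|\le q$. For $a\in W$ we have $N_ia\in W^\perp$ and $a-N_ia\in H_i$. Therefore
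\[
(I-\xi_rN_i)a=C_r(a-N_ia)\in C_rH_i .
\]
It follows that
\[
g'=\big[C_1\otimes\dots\otimes C_s\otimes(I-\xi_{s+1}N_i)\otimes\dots\otimes(I-\xi_LN_i)\big]g
\]
lies in $U_i$. Expanding the product gives $\|g'-B_sg\|\le((1+q\xi_{s+1})^L-1)\|g\|\le2Lq\,\xi_{s+1}\|g\|$.
\end{proof}

Level $s$ uses the alphabet $\Sigma_s=\mathbb Z_q^s$, which has one letter when $s=0$. Identify $z\in\Sigma_s^R$ with $(x^1,\dots,x^s)\in\Omega^s$ through $z_i=(x_i^1,\dots,x_i^s)$, and define the \emph{cell}
\[
\mathcal E_s(z)=e_{x^1}\otimes\dots\otimes e_{x^s}\otimes W^{\otimes(L-s)}\subseteq\R^D .
\]
The cells of level $s$ are mutually orthogonal and have equal dimensions, which sum to $d_sD$ with $d_s=\theta^{L-s}$. If the letter $z_i$ has no zero entry, then $\mathcal E_s(z)\subseteq H_i^{\otimes s}\otimes W^{\otimes(L-s)}$.

\subsubsection{The Reduction}
\begin{proof}\textbf{(Theorem~\ref{thm:threshold}(b))}
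\emph{Parameters.} We may increase $K$ to an integer. With $L=\lceil q\log(1/\delta)\rceil$ we have $\theta^L\le\delta$, and $\theta^L(1+L/q)\to\delta\log(e/\delta)$ as $q\to\infty$. Fix $q$ and a rational $\eps\in(0,\gamma/7]$ such that $\theta^L(1+L/q)\ge\alpha+3\eps$. Fix $t$ with $(1-\eps)^t\le\eps$. Choose $\zeta\le\eps/t$ below the constants $\zeta_0$ of Lemma~\ref{lem:test} for $\Sigma_0,\dots,\Sigma_L$, and take $R$ and a game from Proposition~\ref{prop:ug}.

Give the levels the weights $\mu_0=d_0$ and $\mu_s=d_s-d_{s-1}=d_s/q$ for $s\ge1$. They sum to $d_L=1$, and
\begin{equation}\label{eq:mu}
\sum_{s\le r}\mu_s=d_r,\qquad\sum_{s=0}^L\mu_s\theta^s=\theta^L(1+L/q).
\end{equation}

\emph{The matrix.} Let $\R^m$ be the orthogonal sum of one block $\R^D$ for each $v\in\mathcal B$, with $B_s$ acting on each block. To a test over $\Sigma_s$ attach the subspace
\[
G=\sum_{l=1}^t\ \sum_{z\in\cube(\omega\circ\pi_l)}\big(\text{the copy of $\mathcal E_s(z)$ in block $v_l$}\big).
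\]
It has a rational basis $b_1,\dots,b_k$ with $k\le tD$. Put $N=\lceil tD/\eps\rceil$ and $g_j=c\sum_{r=1}^kj^rb_r$ for $1\le j\le N$, with a rational $c>0$ such that all $\|g_j\|\le1$. By the Vandermonde determinant, any $k$ of the $g_j$ form a basis of $G$.

Up to renaming blocks, the number of possible spaces $G$ is bounded in terms of $q,L,t,R$. We make the same choices for spaces that differ by such a renaming. So there is an integer $\Gamma$, independent of the game and of the scales $\xi_s$, with the following property: every $g\in G$ is a combination of any $k$ of the $g_j$, with coefficients of absolute sum at most $\Gamma\|g\|$.

Now define, successively for $s=0,1,\dots,L$,
\begin{equation}\label{eq:scales}
a_s=\frac{\Gamma KD}{\eps\beta_s},\qquad \xi_{s+1}=\frac1{2Lq\,a_s}\quad(\text{the latter for }s<L).
\end{equation}
The $\xi_s$ decrease and $\xi_1\le1/(Lq)$, as required. To draw a random column, choose $s$ with probability $\mu_s$, a random test over $\Sigma_s$ and a uniform $j\le N$, and output $a_sB_sg_j$. This distribution has polynomially many outcomes. By repeating them, we form in polynomial time a rational matrix $X$ whose uniform column is within total variation distance $\eps$ of it.

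\emph{Completeness.} Let $\Lambda$ satisfy at least a fraction $1-\zeta$ of the edges. Let $U$ be the sum over $v$ of the copy of $U_{\Lambda(v)}$ in block $v$. Its dimension is $\theta^Lm\le\delta m$.

In a test of level $s$, with probability at least $(1-t\zeta)(1-\eps)\theta^s$, all $t$ edges are satisfied and $\omega_{\Lambda(u)}$ is a letter with no zero entry. In that case every $z\in\cube(\omega\circ\pi_l)$ has $z_{\Lambda(v_l)}=\omega_{\Lambda(u)}$. Lemma~\ref{lem:geometry} applies to the component of $g_j$ in each block. Summing squares over blocks gives
\[
d(a_sB_sg_j,U)\le2Lq\,\xi_{s+1}a_s\le1 .
\]
By \eqref{eq:mu}, at least a fraction $\theta^L(1+L/q)-3\eps\ge\alpha$ of the columns of $X$ is within distance $1$ of $U$.

\emph{Soundness.} Let the game have value at most $\zeta$, and let $V\subseteq\R^m$ be any subspace. Let $p_vD$ be the trace of the diagonal block of $P_V$ at $v$. Then $\Ex_vp_v=\dim V/m$.

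Call a test \emph{covered} if at least $\eps N$ of its $N$ columns are within distance $K$ of $V$. Since $\eps N\ge k$ and $d(\cdot,V)$ is a seminorm, a covered test of level $s$ satisfies
\begin{equation}\label{eq:covered}
d(a_sB_sg,V)\le\Gamma K\|g\|
\end{equation}
for all $g\in G$. Let $S_{v,s}$ be the set of $z\in\Sigma_s^R$ such that \eqref{eq:covered} holds on the copy of $\mathcal E_s(z)$ in block $v$. The family $(S_{v,s})_v$ passes every covered test of level $s$. The uncovered tests and the rounding of the distribution each contribute at most $\eps$. So, by Lemma~\ref{lem:test}, the fraction of columns within distance $K$ of $V$ is at most
\begin{equation}\label{eq:fraction}
5\eps+\Ex_v\sum_s\mu_s\mathbf 1[\rho(S_{v,s})>1-\eps].
\end{equation}

Fix $v$ for which the sum is nonzero, and let $s$ be the largest level with $\rho(S_{v,s})>1-\eps$. By \eqref{eq:mu} the sum is at most $d_s$. Let $g$ lie in the span of the cells $\mathcal E_s(z)$, $z\in S_{v,s}$, of block $v$. These cells are orthogonal and there are at most $D$ of them. Hence \eqref{eq:covered} and \eqref{eq:scales} give
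\[
d(a_sB_sg,V)\le\Gamma KD\|g\|=\eps a_s\beta_s\|g\|\le\eps\|a_sB_sg\| .
\]
So block $v$ contains a subspace of dimension at least $(1-\eps)d_sD$ in which every unit vector $y$ has $y^TP_Vy\ge1-\eps^2$. Taking the trace over this subspace yields
\[
p_v\ge(1-\eps^2)(1-\eps)d_s\ge d_s-2\eps .
\]
Therefore \eqref{eq:fraction} is at most $\Ex_vp_v+7\eps$. This means that $\exc_K(V)\le7\eps\le\gamma$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:hard})}
By rescaling $\lambda$ we may assume $\sup\psi=1$. (If the supremum is irrational, a rational approximation changes all costs by a factor arbitrarily close to $1$.) Given a small $\eps>0$, choose a rational $c>0$ with $\psi(c^2)\le\eps$, and then $K\ge1$ with $\psi(c^2K^2)\ge1-\eps$. Apply Theorem~\ref{thm:threshold}(b) with $\delta=1/e$, $\alpha=2/e-\eps$ and $\gamma=\eps$. Use the data matrix $cX$ and $\lambda=m/n$.

In the planted case, $\OPT/m\le\delta+(1-\alpha)+\eps=1-1/e+2\eps$. In the other case, a subspace $V$ of dimension $xm$ has
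\[
\Phi(V)/m\ge x+(1-\eps)(1-x-\eps)\ge1-2\eps .
\]
The ratio of these bounds tends to $e/(e-1)$ as $\eps\to0$.
\end{proof}

\subsection{Classification of the Losses}\label{sec:dichotomy}
For the hard cases we encode one bit by a choice between two lines in a plane. Let $x_\pm=(a,\pm b)^T$. For symmetric $2\times2$ matrices $0\preceq Q\preceq I$, put
\[
h(Q)=\tr(I-Q)+\mu\,\psi(x_+^TQx_+)+\mu\,\psi(x_-^TQx_-)+\nu\,\psi(c^2Q_{11}).
\]
This function is concave and lower semicontinuous. At $Q=I-P_V$ it is the cost of $V$ for the points $x_+$, $x_-$ and $(c,0)^T$, with weights $\mu$, $\mu$ and $\nu$.

\begin{lemma}\label{lem:bit}
Suppose that $\psi$ is not a multiple of $u$ or of $\mathbf 1[u>0]$. There are rational $a>b>0$ and $c>0$, and real $\mu,\nu>0$, such that $h$ has exactly two minimizers $Q_+$ and $Q_-$. They are rank one projections that differ only in the sign of the off-diagonal entry. Moreover, $p=x_+^TQ_+x_+$ and $p'=x_-^TQ_+x_-$ satisfy
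\begin{equation}\label{eq:strict}
\psi(p)+\psi(p')<2\psi\big((p+p')/2\big).
\end{equation}
\end{lemma}
\begin{proof}
As $\psi$ is concave and not constant on $(0,\infty)$, there is $u_1\in(0,\infty]$ such that it is strictly increasing up to $u_1$ and constant afterwards. We first find parameters with $c^2\le u_1$ for which $\Span\{x_+\}$ is strictly cheaper than $\{0\}$, $\R^2$ and both axes.

Suppose that $\psi$ is not linear on $[0,u_1)$. Then $\psi(r)<2\psi(r/2)$ for some $r<u_1$. Take $a^2+b^2=r$, with $b<a$ so close to $a$ that $2\psi(b^2)>\psi(r)$. Take $c=b$, $\mu=1/\psi(r)$ and $\nu=0$. The four coordinate subspaces cost at least $2$, while $\Span\{x_+\}$ costs $1+\psi(4a^2b^2/r)/\psi(r)<2$.

Otherwise $\psi$ is, after rescaling, $\min\{u,1\}$. Take $(a,b,c,\mu,\nu)=(10,1,1,\frac12,1)$. The coordinate subspaces again cost at least $2$, and $\Span\{x_+\}$ costs $\frac32+\frac1{101}$.

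The five costs are continuous in the parameters. So we can make $a,b,c$ rational, keep $c^2\le u_1$, and let $\nu$ vary in an interval of positive numbers. The minimum of $h$ is concave in $\nu$, hence differentiable at some $\nu$ in this interval. Fix that $\nu$. For every minimizer $Q$, the derivative equals $\psi(c^2Q_{11})$. Hence all minimizers have the same entry $Q_{11}$.

Every $0\preceq Q\preceq I$ is a convex combination of $0$, $I$ and a rank one projection. Since $h$ is concave and $0,I$ are not minimizers, every minimizer is a rank one projection. It is not diagonal, because the axes are not optimal. As $h$ is invariant under $Q_{12}\mapsto-Q_{12}$, there are exactly two minimizers.

Finally, comparison with the first axis gives $\psi(p)+\psi(p')<2\psi(b^2)$. Also $(p+p')/2=a^2(Q_+)_{11}+b^2(Q_+)_{22}\ge b^2$. This proves \eqref{eq:strict}.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:dich})}
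The two easy cases are known. For $\psi(u)=u$, keep the singular values $\sigma$ of $X$ with $\lambda\sigma^2>1$ \citep{Favaro}. For $\psi(u)=\mathbf 1[u>0]$,
\[
\OPT=\min_J\ \rank(X_J)+\lambda(n-|J|).
\]
This submodular function can be minimized in polynomial time \citep{Cunningham}, a fact also used by \citet{Hardt}.

For any other loss we reduce from Max-Cut in cubic graphs. There is $\eps_0>0$ such that estimating the maximum cut $M^*$ of a cubic graph with $M$ edges within $\eps_0M$ is NP-hard \citep{Berman}. Take the parameters of Lemma~\ref{lem:bit} and let $h^*=\min h$. By \eqref{eq:strict}, there is a rational $\kappa$ near $1/\sqrt2$ with
\[
c_0:=\psi(2\kappa^2p)+\psi(2\kappa^2p')\ <\ c_1:=2\psi\big(\kappa^2(p+p')\big).
\]
Let $z_1=\kappa(x_+;x_-)$ and $z_2=\kappa(x_-;x_+)$ in $\R^4$, and let $g(Q)=\psi(z_1^TQz_1)+\psi(z_2^TQz_2)$. On a block diagonal matrix with blocks in $\{Q_+,Q_-\}$, the value of $g$ is $c_0$ if the blocks differ and $c_1$ if they agree.

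For a $4\times4$ matrix $0\preceq Q\preceq I$ with diagonal blocks $Q',Q''$, let $\bar Q$ be the block diagonal matrix obtained by rounding each block to the nearer of $Q_\pm$, with ties going to $Q_+$. We claim that for every $\gamma>0$ there is $\vartheta>0$ such that, for all such $Q$,
\begin{equation}\label{eq:local}
\tfrac13\big(h(Q')+h(Q'')-2h^*\big)+\vartheta g(Q)\ \ge\ \vartheta\big(g(\bar Q)-\gamma\big).
\end{equation}
If not, take violating matrices $Q_k$ for a sequence $\vartheta_k\to0$, and pass to a limit $Q$. The first term of \eqref{eq:local} is below $\vartheta_kc_1$. By lower semicontinuity, the diagonal blocks of $Q$ lie in $\{Q_+,Q_-\}$. They are projections and $Q^2\preceq Q$, so the off-diagonal block vanishes. Thus $\bar Q_k=Q$ for large $k$. The violation now gives $g(Q_k)<g(Q)-\gamma$, contradicting the lower semicontinuity of $g$.

Given a cubic graph with $N=2M/3$ vertices, work in $\R^{2N}$. Place the three weighted points of Lemma~\ref{lem:bit} in the plane of each vertex. For each edge, place $z_1$ and $z_2$, with weight $\vartheta$, in the planes of its endpoints. The cost of $V$ is $\sum_vh(Q_v)+\vartheta\sum_{uv}g(Q_{uv})$, where $Q_v$ and $Q_{uv}$ are the corresponding principal submatrices of $I-P_V$.

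Put $\Delta=Nh^*+\vartheta\big(c_1M-(c_1-c_0)M^*\big)$. A maximum cut yields a subspace of cost $\Delta$. Summing \eqref{eq:local} over the edges shows that every subspace costs at least $\Delta-\vartheta\gamma M$. Since $\OPT\le2N$, approximating $\OPT$ within a factor $1+\eps$ determines $M^*$ within
\[
\frac{\gamma M+2\eps N/\vartheta}{c_1-c_0}.
\]
This is below $\eps_0M$ if we choose first $\gamma$ and then $\eps$ small enough. Finally, round the three weights to multiples of a small rational $\lambda$ and realize them by repeating columns. This changes all costs by a factor arbitrarily close to $1$.
\end{proof}

\subsection{Transfer to the Other Models}
The correspondence of \citet{Zhang} is stated for minimizers. We check that it also preserves approximate solutions.

\begin{proof}\textbf{(Corollary~\ref{cor:models})}
Take a feasible point of one of the models, and put $A=X-E$, with $L=0$ if the model has no $L$. In the original models, $\rank A\le\rank Z+\rank L$. In the relaxed ones, $A=AZ+LA$ gives
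\[
\rank A=\tr(A^\dag A)=\tr(A^\dag AZ)+\tr(LAA^\dag)\le\|Z\|_*+\|L\|_* .
\]
So $(A,E)$ costs no more in \eqref{eq:rpca}.

Conversely, take a subspace $V$. Projecting it onto the range of $X$ does not increase $\Phi$, so assume that it lies in this range. Put $A=P_VX$ and $E=X-A$. For LRR take $Z=X^\dag A$, and for the robust models take $Z=A^\dag A$ and $L=0$. These points are feasible and cost at most $\Phi(V)$. Hence all optimal values equal $\OPT$, and approximate solutions transfer in both directions.
\end{proof}

\section{Applications of the Theoretical Analysis}\label{sec:applications}

\subsection{Certificates for Non-convex Solvers}
By \eqref{eq:cert}, the number $G=\sum_jy_j^T$ computed in Theorem~\ref{thm:alg} satisfies
\[
G-\eps\ \le\ \OPT\ \le\ \Phi(V)\ \le\ \frac{e}{e-1}\,G .
\]
By the proof of Corollary~\ref{cor:models}, $G-\eps$ is a lower bound for all five LRR-type models as well. It can therefore be used to judge any other solver on the data at hand, such as the alternating direction method or the convex two-step method analyzed by \citet{Zhang}. No unverifiable condition on the data is involved. Any descent method started from $V$ also keeps the ratio of Theorem~\ref{thm:alg}.

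\subsection{A Better Ratio for the Relaxed R-LRR}
The relaxed R-LRR of \citet{Wei} uses $\psi(u)=\sqrt u$. By Theorem~\ref{thm:dich}, it has no approximation scheme unless $\mathrm P=\mathrm{NP}$. We now show that it admits a ratio below $e/(e-1)$, so boundedness cannot be dropped from Theorem~\ref{thm:hard}. Consider the convex program
\begin{equation}\label{eq:reaper}
\min_{0\preceq Q\preceq I}\ \tr(I-Q)+\lambda\sum_j\|Qx_j\|,
\end{equation}
a trace-penalized form of REAPER \citep{Lerman}. Its value is at most $\OPT$, as one sees from $Q=I-P_V$.

\begin{proposition}
Let $\psi(u)=\sqrt u$ and let $Q$ solve \eqref{eq:reaper}. Let $V_\tau$ be the span of its eigenvectors with eigenvalue at most $\tau$. One of these at most $m+1$ subspaces satisfies
\[
\Phi(V_\tau)\le\frac{\OPT}{1-\frac12e^{-3/2}}\le1.126\cdot\OPT .
\]
\end{proposition}
\begin{proof}
Let $\tau_0=\frac12e^{-3/2}$ and draw $\tau$ uniformly from $[\tau_0,1]$. Then $\Ex\dim V_\tau\le\tr(I-Q)/(1-\tau_0)$.

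For a column $x$, the function $r(\tau)=d(x,V_\tau)$ is nonincreasing, and the spectral decomposition gives $\int_0^12\tau\,r(\tau)^2d\tau=\|Qx\|^2$. Let $s(\tau)=\min\{1,\tau/(2\tau_0)\}$. The function $s-\mathbf 1_{[\tau_0,1]}$ has integral zero on $[0,1]$, is nonnegative before $\tau_0$, and is nonpositive after it. Monotonicity of $r$ and the Cauchy--Schwarz inequality give
\[
\int_{\tau_0}^1r\,d\tau\le\int_0^1s\,r\,d\tau\le\|Qx\|\Big(\int_0^1\frac{s^2}{2\tau}\,d\tau\Big)^{1/2}
=\|Qx\|\Big(\frac14+\frac12\log\frac1{2\tau_0}\Big)^{1/2}=\|Qx\| .
\]
So $\Ex\,d(x,V_\tau)\le\|Qx\|/(1-\tau_0)$, and $\Ex\,\Phi(V_\tau)\le\OPT/(1-\tau_0)$.
\end{proof}

\section*{Conclusion and Future Work}
With a column-wise loss, R-PCA and the models equivalent to it can be approximated within $e/(e-1)+\eps$ on every input. For every saturating loss this is the best possible. Dense noise and outliers are each tractable alone, and it is their combination that creates the gap.

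Several questions remain. The exact threshold is open for losses that do not saturate; for the $\ell_{2,1}$ norm it lies in $(1,1.126]$. Our results do not cover entry-wise penalties, and they concern the objective value rather than clustering accuracy. Finally, we have not tested Algorithm~\ref{alg} numerically, and we do not know whether far fewer than $n/\eps$ SVDs suffice for the same ratio.

\end{document}
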